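Claude

*Autonomous unpublished manuscript*

*Research Article*

# Learning the Optimal Mixed Rule in Algorithmic Markov Systems at the Minimax Rate

A stream mining system can be reconfigured by rules, each of which names an algorithm for every system state. Foo and van der Schaar proposed a procedure for converging to the best of $H$ prescribed rules under unknown Markov dynamics, and argued that mixing the rules at random cannot do better. In fact, mixing can raise the steady-state utility from nearly 0 to nearly 1. In this paper, we determine how fast the best *mixed* rule can be learned from one run without resets. Fix $H\ge2$, let utilities lie in $[0,1]$, and let $B\ge1$ be a known bound on the bias span of the mixed rule to be matched. Over systems with any finite number of states, the minimax expected regret in $T$ intervals is of order
$$\min\{T,\ (BT)^{(H+1)/(H+3)}\},$$
with no logarithmic factors. The upper bound assumes nothing about the other rules and does not use the states. The lower bound holds even if the states are observed and every mixed rule has span at most $B$. We also prove almost sure convergence to the optimal mixed rule, without knowledge of $B$ or $T$, when each prescribed rule has one recurrent class, and we extend the results to rules decomposed across sites.

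## 1. Introduction

Chains of classifiers that process live data must be reconfigured as the data change. Foo and van der Schaar [1] model this task as an *algorithmic Markov system*. A pure rule assigns a reconfiguration algorithm to each of $M$ states, and a mixed rule draws one of $H$ prescribed pure rules afresh in every time interval. Their main result, [1, Proposition 3], asserts that their procedure SPERO converges to the optimal rule in steady state. Their Proposition 2 and Corollary 1 give an accompanying efficiency bound.

Two difficulties remain. First, SPERO seeks the best pure rule, on the ground that no mixed rule is better [1, Proposition 1]. That claim fails for a prescribed set of rules, as Example 1 shows and as is known in related models [2–4]. The true optimum lies in a continuum, over which the utility need not be concave. Second, the efficiency bound depends on $M$ and on the time needed to visit each state. Since $M$ grows exponentially with the number of classifiers, a guarantee that is free of $M$ is desirable.

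In this paper, we address both difficulties. The main results, for utilities in $[0,1]$, are as follows.

*(i) Attainable Rate.* Given $B\ge1$ and $T$, one learner has expected regret $O(H(BT)^{(H+1)/(H+3)})$ against every mixed rule of bias span at most $B$. The other rules may mix slowly or have several recurrent classes.

*(ii) Optimality.* When the number of states is unrestricted, every learner has worst-case regret $\Omega(H^{-2}\min\{T,(BT)^{(H+1)/(H+3)}\})$. For two rules, the minimax rate is thus $\min\{T,(BT)^{3/5}\}$.

*(iii) Efficiency.* If all mixed rules have span at most $B$, then for fixed $H$ and small $\varepsilon$, returning a mixed rule with expected steady-state loss $\varepsilon$ takes $\Theta(B^{(H+1)/2}\varepsilon^{-(H+3)/2})$ intervals in the worst case.

*(iv) Convergence.* If each pure rule has one recurrent class, a version of the learner that knows only $H$ recommends mixed rules whose utilities converge almost surely to the global optimum.

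Nothing here is specific to classifiers. The results apply to mixtures of given policies in any finite average-reward Markov decision process (MDP).

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the learner and the matching bounds. Section 5 treats unknown parameters and decomposed and evolved rules, and Section 6 concludes. One lemma is proved in the appendix.

## 2. Review of Existing Works

*2.1. Learning in Average-Reward Systems.* The closest regret bound is that of Azar, Lazaric, and Brunskill [5]. They compete with the best of $H$ given policies, assuming only that this policy is unichain with bounded span. Their regret is $\widetilde O(\sqrt{HT})$ times a span bound and does not depend on $M$. This is faster than our rate, but its benchmark is the best pure rule. Applying such a bound to a grid of mixtures suggests the exponent $H/(H+1)$, which exceeds $(H+1)/(H+3)$ for every $H\ge2$.

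In weakly communicating MDPs with $K$ actions, a line of work including [6–8] attains regret $\widetilde O(\sqrt{B^\star MKT})$ for large $T$ against the unrestricted optimum, whose bias span is $B^\star$. These bounds are preferable when the state is observed and $M$ is small. They give no information when $M\ge T$.

*2.2. Pure Rules versus Mixed Rules.* Banijamali et al. [3] show that optimizing a mixture of given policies is NP-hard even in a known MDP. Zaki et al. [4] study the learning problem with discounting. Their gradient bound uses exact gradients and a quantity that is only conjectured to stay positive. Their actor-critic bounds assume uniform ergodicity and include approximation errors. To our knowledge, the minimax regret against mixtures under a span bound has not been determined before.

Several of our tools are borrowed. Sharing data between nearby policies through likelihood ratios is central to [9, 10], which use independent episodes. Running a local learner in each cell of a partition follows Liu, Wang, and Singh [11]. Their exponent for twice-smooth bandits equals ours, but they assume a smooth objective and independent evaluations of it. We also use projected online gradient ascent [12], a reward baseline [13], and an inflated sample mean index [14]. The observation that only the benchmark needs a valid index comes from [5]. Our lower bound uses the averaging argument of [15], with persistent rewards as in [6].

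## 3. Background on Algorithmic Markov Systems

*3.1. States, Rules, and Regret.* A *system* has a finite state set $\mathcal S$, a finite set of algorithms $\mathcal A$, and pure rules $R_1,\dots,R_H:\mathcal S\to\mathcal A$, where $H\ge2$. In interval $t$, the learner selects a pure rule $R$. The utility $u_t\in[0,1]$ and the next state $s_{t+1}$ are then drawn from an unknown law that depends only on $(s_t,R(s_t))$. A learner may be randomized and may depend on the history.

A *mixed rule* is a probability vector $\mathbf r$ from which the pure rule is drawn independently in each interval, as in [1, Definition 2].

**Definition 1.** A mixed rule $\mathbf r$ is *regular* if there are a number $g$ and a function $b:\mathcal S\to\mathbb R$ such that
$$g+b(s)=E_{\mathbf r}[u_t+b(s_{t+1})\mid s_t=s]\qquad(s\in\mathcal S).\tag{1}$$
Its *span* $B(\mathbf r)$ is the least value of $\max b-\min b$ over solutions of (1). A rule said to have span at most $B$ is understood to be regular.

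Summing (1) shows that, from any initial state and for any $n$,
$$\Big|E_{\mathbf r}\sum_{t=1}^n u_t-ng\Big|\le B(\mathbf r).\tag{2}$$
Hence $g\in[0,1]$ is the long-run average utility, which we denote by $Q(\mathbf r)$. Every rule whose chain has one recurrent class is regular [16, Chapter 8].

**Definition 2.** The *regret* against a regular rule $\mathbf r$ is
$$\operatorname{Reg}_T(\mathbf r)=TQ(\mathbf r)-\sum_{t=1}^Tu_t.$$

*Example 1 (the optimal rule need not be pure).* Fix $0<\kappa<1$. Take states $S_1,S_2,S_3$ with utilities $\kappa,0,1$. Rule $R_1$ sends both $S_1$ and $S_2$ to $S_2$. Rule $R_2$ keeps $S_1$ fixed and sends $S_2$ to $S_3$. Under either rule, $S_3$ moves to $S_1$ with probability $\kappa$ and otherwise stays fixed.

The pure rules have steady-state utilities $0$ and $\kappa$. The uniform mixture cycles through the three states with mean holding times $2,2,1/\kappa$, so its utility exceeds $1/(1+4\kappa)$. The step that fails in [1, Lemma 1] is the replacement of $(\sum_hr_h\mathbf P(R_h))^t$ by $\sum_hr_h\mathbf P(R_h)^t$.

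*3.2. Notation and Standard Inequalities.* We put
$$d=H-1,\qquad\gamma=\frac{d+2}{d+4},\qquad\Psi=\min\{T,(BT)^\gamma\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_d$ depends only on $d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

If $\xi_k$ are martingale differences with $\|\xi_k\|_p\le\sigma$ and $p\in\{2,4,8\}$, the inequalities of Doob, Burkholder, and Minkowski give [17, Chapter 2]
$$\Big\|\max_{m\le N}\Big|\sum_{k=1}^m\xi_k\Big|\Big\|_p\le C\sigma\sqrt N.\tag{3}$$

The Hellinger metric is defined by $\rho^2(P,P')=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$. Its square is subadditive over product measures, and $\mathrm{TV}^2\le\rho^2\le\min\{2\,\mathrm{TV},\chi^2\}$. We also use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. See [18, Section 2.4].

## 4. A Cell-Based Framework for Learning Mixed Rules

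The learner holds a mixed rule fixed for a *block* of $n$ intervals. It groups mixed rules into cells so small that a block played anywhere in a cell is informative about the whole cell.

*4.1. Coins, Cells, and Polynomials.* For $\theta\in[0,1]^d$, toss $d$ independent coins with head probabilities $\theta_1,\dots,\theta_d$ in each interval. Play $R_j$ if coin $j$ is the first to show heads, and play $R_H$ if none does. Every mixed rule arises in this way.

Let $q=\lceil30\sqrt{nd}\rceil$ and $y_i=i^2/(2q^2)$. A *segment* is one of the sets $[y_i,y_{i+1}]$, $25\le i<q$, or its reflection about $1/2$. The segments cover $[y_{25},1-y_{25}]$, and $y_{25}<1/(2nd)$. Segment $i$ has length $w=(2i+1)/(2q^2)$, so each of its points $y$ satisfies
$$\frac{w}{\min\{y,1-y\}}\le\frac{2i+1}{i^2}\le\frac1{12},\qquad
\frac{w^2}{y(1-y)}\le\frac{(2+1/i)^2}{q^2}\le\frac1{200nd}.\tag{4}$$

A *cell* is a product of $d$ segments. The number of cells is $\Lambda\le(60\sqrt{nd})^d$. A cell whose segments have midpoints $\mu_j$ and lengths $w_j$ is parametrized by $\theta_j(z)=\mu_j+w_jz_j$. The learner uses the grid
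$$Z=\{-\tfrac12+i/(nd):0\le i\le nd\}^d.$$

Suppose a block is played at $\theta(z')$, where $z'\in Z$. Let $Y$ be its average utility and $N_j$ the number of heads of coin $j$. The likelihood ratio
$$W(z)=\prod_{j=1}^d\Big(\frac{\theta_j(z)}{\theta_j(z')}\Big)^{N_j}\Big(\frac{1-\theta_j(z)}{1-\theta_j(z')}\Big)^{n-N_j}\tag{5}$$
is a real polynomial in $z$, which we identify with its vector of coefficients. Thus $W(z)=\langle W,\Phi(z)\rangle$, where $\Phi(z)=(z^\alpha)_{\alpha\in\{0,\dots,n\}^d}$. For a distribution $p$ on $Z$, put $x(p)=\sum_zp(z)\Phi(z)$. Summing geometric series gives $\|x(p)\|^2\le(4/3)^d$.

Let $V(s,z)$ be the expected average utility of a block played at $\theta(z)$ from state $s$.

**Lemma 1.** *For a block played at $\theta(z')$ from state $s$, and every $z\in Z$,*
$$E\,W(z)=1,\qquad E[YW(z)]=V(s,z),\qquad E\,W(z)^8\le2,\qquad E\|W\|^8\le2.$$

*Proof.* Given $s$ and the coin outcomes, the law of $Y$ does not depend on $\theta$. The two identities follow by a change of measure.

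Now let $z$ be complex, with all $|z_j|\le1$. Then $W(z)$ is a product of $nd$ independent factors $1+\xi$. For a toss of coin $j$, put $y=\theta_j(z')$ and $\delta=\theta_j(z)-y$, so that $|\delta|\le3w_j/2$. The variable $\xi$ equals $\delta/y$ on heads and $-\delta/(1-y)$ on tails. By (4),
$$E\xi=0,\qquad|\xi|\le\tfrac18,\qquad E|\xi|^2\le\frac9{800nd}.$$
The Hessian of $|x|^8$ on $\mathbb R^2$ has norm $56|x|^6$. Taylor's theorem therefore gives $|1+\xi|^8\le1+8\operatorname{Re}\xi+57|\xi|^2$, and so $E|W(z)|^8\le e^{513/800}<2$.

By Parseval's identity, $\|W\|^2$ is the mean of $|W(z)|^2$ over the torus $|z_1|=\dots=|z_d|=1$. Jensen's inequality gives the last bound. □

*4.2. Blocks Played Near a Regular Rule.* Fix a regular rule $\mathbf r$, a vector $\theta^*$ representing it, and a solution $(g,b)$ of (1) of least span. Put $\ell=\lfloor B(\mathbf r)\rfloor+1$ and $v=\ell/n$.

Clip each coordinate of $\theta^*$ to $[y_{25},1-y_{25}]$ and round to the grid. This gives a cell $\Gamma^\circ$ and a point $z^\circ\in Z$ such that, in this cell,
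$$|\theta_j(z^\circ)-\theta_j^*|\le\frac1{nd}\qquad(1\le j\le d).\tag{6}$$
The next lemma shows that a span bound for the single rule $\mathbf r$ controls all of $\Gamma^\circ$.

**Lemma 2.** *Suppose $v\le1$. In the cell $\Gamma^\circ$, from every state $s$,*

*(a) $V(s,z^\circ)\ge g-3v$;*

*(b) a block played at any $z\in Z$ satisfies $\|Y-g\|_8\le C\sqrt v$.*

*Proof.* Let $e_t=u_t-g+b(s_{t+1})-b(s_t)$. By telescoping, $n(Y-g)$ differs from $\sum_{t=1}^ne_t$ by at most $\ell$. Under $\theta^*$, each $e_t$ has conditional mean zero.

(a) Given $s_t$, the variable $e_t$ has a range of length at most $2\ell$. By (6), the laws of one interval's coins under $\theta(z^\circ)$ and $\theta^*$ are within total variation distance $1/n$. Hence $Ee_t\ge-2\ell/n$, and $nE(Y-g)\ge-3\ell$.

(b) For one toss of coin $j$, inequalities (4) and (6) give
$$\rho(\theta_j(z),\theta_j^*)\le\rho(\theta_j(z),\theta_j(z^\circ))+\rho(\theta_j(z^\circ),\theta^*_j)\le\sqrt{\frac1{200nd}}+\sqrt{\frac2{nd}}\le\frac2{\sqrt{nd}}.$$
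Over at most $\ell$ intervals, the coin laws under $\theta(z)$ and $\theta^*$ are therefore within total variation distance $2\sqrt v$.

Cut the block into $\lceil n/\ell\rceil\le2/v$ runs of length at most $\ell$. By telescoping, the sum of $e_t$ over a run lies in $[-2\ell,2\ell]$. Given the history before the run, this sum has mean zero under $\theta^*$. Under $\theta(z)$, its conditional mean is thus at most $8\ell\sqrt v$ in absolute value.

These conditional means contribute at most $16\ell/\sqrt v=16n\sqrt v$ in total. By (3), the centered sums contribute at most $C\ell/\sqrt v=Cn\sqrt v$ in $L^8$. Finally, the telescoping error is $\ell\le n\sqrt v$. □

*4.3. An Adaptive Solution for Finding the Optimal Mixed Rule.* We call the learner *Cell Indexing with Local Ascent* (CILA). It selects cells by an optimistic index. Within a cell it performs gradient ascent on $x(p)$. The expected utility of a block is linear in $x(p)$, so nonconcavity in $\theta$ causes no difficulty. Ties are broken in a fixed way.

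---

**Algorithm 1: (CILA) with block length $n$.**

(1) *Initialize.* Set $L=2+2(4/3)^d$. For each cell $\Gamma$, set $m_\Gamma=\Sigma_\Gamma=0$ and let $p_\Gamma$ be uniform on $Z$.

(2) *Choose a cell.* Select $\Gamma$ maximizing the index $(\Sigma_\Gamma+L)/m_\Gamma$, read as $+\infty$ if $m_\Gamma=0$.

(3) *Play a block.* Draw $z'\sim p_\Gamma$ and play $\theta(z')$ for $n$ intervals. Record $Y$ and the polynomial $W$ of (5).

(4) *Update the cell.* If $m_\Gamma\ge1$, set $G=(Y-Y_\Gamma)W$ and replace $p_\Gamma$ by a distribution $p$ on $Z$ minimizing $\|x(p)-x(p_\Gamma)-G\|$. In all cases, then set $Y_\Gamma:=Y$, $\Sigma_\Gamma:=\Sigma_\Gamma+Y$, and $m_\Gamma:=m_\Gamma+1$.

(5) *Repeat from step (2).*

---

Step (4) is a convex quadratic program in $(nd+1)^d$ variables. We make no claim of computational efficiency when $H$ is large.

For the analysis, run CILA for $\lfloor T/n\rfloor$ blocks and imagine that it then selects $\Gamma^\circ$ forever. Let $Y_0,Y_1,\dots$ be the average utilities of the successive blocks played in $\Gamma^\circ$. Define
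$$\Delta=\sup_{m\ge0}\frac1{m+1}\Big(\sum_{k=0}^m(g-Y_k)-L\Big)_+.\tag{7}$$
By construction, the index of $\Gamma^\circ$ never falls below $g-\Delta$.

**Lemma 3.** *If $v\le1$, then $E\Delta\le Cv$.*

The proof is in the appendix. Lemma 2(b) only places an arbitrary point of the cell within order $\sqrt v$ of $g$. Local ascent reduces the deficit to order $v$, and this is what produces the exponent $\gamma$.

**Proposition 1.** *For every system, initial state, regular rule $\mathbf r$, and positive integers $n,T$, CILA satisfies*
$$E\max_{0\le t\le T}\operatorname{Reg}_t(\mathbf r)\le C\,\frac{(B(\mathbf r)+1)T}{n}+5n(6400\,nd)^{d/2}.\tag{8}$$

*Proof.* If $v>1$, the first term is at least $T$ and there is nothing to prove. Assume $v\le1$.

When a cell $\Gamma$ is selected, its index is at least that of $\Gamma^\circ$. At that moment, $\Sigma_\Gamma\ge m_\Gamma(g-\Delta)-L$, and this also holds if $m_\Gamma=0$. Since $Y\ge0$ and $g-\Delta\le1$, after the update we have
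$$\Sigma_\Gamma\ge m_\Gamma(g-\Delta)-L-1.$$
This inequality therefore holds for every cell after every complete block up to time $T$.

Sum over cells and multiply by $n$. An incomplete block adds at most $n$ to the regret, so
$$\operatorname{Reg}_t(\mathbf r)\le T\Delta+n\Lambda(L+2)\qquad(t\le T).$$
Now use Lemma 3, $\Lambda\le(60\sqrt{nd})^d$, and $L+2\le5(4/3)^d$. □

*4.4. The Optimal Tradeoff between Accuracy and Learning Time.* For the lower bound, we use a system that measures the frequencies with which the rules are played and slightly favors one unknown frequency vector.

**Proposition 2.** *Let $B,T\ge1$. There is a finite family of systems, with a common initial state and at most $C_d(BT)^4$ states, in which every mixed rule has one recurrent class and span at most $B$. The following hold for every learner, even one that knows the family and observes the states.*

*(a) In some member of the family, $\max_{\mathbf r}E\operatorname{Reg}_T(\mathbf r)\ge cd^{-2}\Psi$.*

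*(b) If the learner returns a mixed rule $\hat{\mathbf r}$ after $T$ intervals, then in some member, $\max_{\mathbf r}Q(\mathbf r)-EQ(\hat{\mathbf r})\ge cd^{-2}\Psi/T$.*

*Proof.* In this proof, put
$$m=\lceil16(BT)^{1/(d+4)}\rceil,\quad F=8d^2m^2,\quad\ell=\lfloor B\rfloor,\quad\varepsilon=\min\{\tfrac14,\ell/F\},\quad I=\{1,\dots,m\}^d.$$
Since $m\le17(BT)^{1/(d+4)}$ and $\ell\ge B/2$, we have $\varepsilon T\ge cd^{-2}\Psi$.

*The systems.* There are $H$ algorithms, and $R_h$ always uses the $h$th. A state consists of a clock modulo $F\ell$, counts $N_1,\dots,N_d$, a label in $I$, and a bit. Initially the clock, counts, and bit are zero, and the label is $(1,\dots,1)$. In system $i\in I$, an interval proceeds as follows.

1. If the clock is a multiple of $\ell$, the bit is redrawn. It equals 1 with probability $\frac12+\varepsilon$ if the label is $i$, and with probability $\frac12$ otherwise.
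2. If algorithm $j\le d$ is used, $N_j$ increases by one. In every case the clock advances.
3. If the clock is now a multiple of $F$, a *frame* ends. The label becomes the point of $I$ nearest to $(dmN_j/F)_{j\le d}$, with fixed tie-breaking, and the counts return to zero.

The utility is one third of the bit in the new state. We keep only the reachable states, of which there are at most $2\ell F^{d+1}m^d\le C_d(BT)^4$. An auxiliary system $0$ is defined in the same way, except that every bit is fair.

*Spans.* Let $\pi_i(\mathbf r)$ be the probability that a full frame played with $\mathbf r$ produces label $i$. In system $i$, put $g=(\frac12+\varepsilon\pi_i(\mathbf r))/3$ and play $\mathbf r$ from any state $s$. A bit is drawn within $\ell$ intervals, and a full frame is completed within $2F$ intervals. Hence
$$E_su_t\in[0,\tfrac13]\ \text{ for all }t,\qquad E_su_t\in[\tfrac16,\tfrac16+\tfrac\varepsilon3]\ \text{ for }t\ge\ell,\qquad E_su_t=g\ \text{ for }t\ge2F+\ell.$$
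The finite sum $b(s)=\sum_{t\ge1}(E_su_t-g)$ solves (1), and its span is at most $(\ell+2F\varepsilon)/3\le B$. In particular, $Q(\mathbf r)=g$.

At any sufficiently late time when the clock reads zero, the law of the state does not depend on $s$. Some state is thus reachable from all states, so there is one recurrent class.

*A good rule.* Define $\mathbf r^i$ by $r^i_j=i_j/(dm)\le1/d$ for $j\le d$, with the remaining probability on $R_H$. Over a full frame, $dmN_j/F$ has mean $i_j$ and variance at most $dm^2/F=1/(8d)$. By Chebyshev's inequality, it deviates from $i_j$ by $1/2$ or more with probability at most $1/(2d)$. A union bound gives $\pi_i(\mathbf r^i)\ge1/2$.

*Information.* Let $P_i$ be the law of the history and the output in system $i$. The laws $P_0$ and $P_i$ differ only in the bits drawn under label $i$. Each such draw contributes $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ to $\mathrm{KL}(P_0\|P_i)$. There are $\lceil T/\ell\rceil$ draws, each made under exactly one label. The chain rule gives
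$$\frac1{m^d}\sum_{i\in I}\mathrm{KL}(P_0\|P_i)\le\frac{4\varepsilon^2(T/\ell+1)}{m^d}\le\frac{4BT}{F^2m^d}+\frac1{4m^d}\le16^{-6}+\frac1{64}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_0,P_i)$ is at most $1/8$. Consequently, any nonnegative statistics $\phi_i$ with $\sum_i\phi_i=1$ satisfy
$$\frac1{m^d}\sum_{i\in I}E_i\phi_i\le\frac1{m^d}+\frac18<\frac14.\tag{9}$$

For (a), let $\phi_i$ be the fraction of the $T$ intervals whose bit was drawn under label $i$. The expected total utility in system $i$ is $T(\frac12+\varepsilon E_i\phi_i)/3$. By (9), some $i$ has $E_i\operatorname{Reg}_T(\mathbf r^i)\ge\varepsilon T/12$. For (b), take $\phi_i=\pi_i(\hat{\mathbf r})$. Then some $i$ has expected loss at least $\varepsilon/12$. □

**Theorem 1.** *Let $H\ge2$, $d=H-1$, $B\ge1$, and $T\ge1$.*

*(a) With a block length depending only on $H,B,T$, CILA has $E\operatorname{Reg}_T(\mathbf r)\le Cd\,\Psi$ in every system, from every initial state, against every mixed rule $\mathbf r$ of span at most $B$.*

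*(b) Every learner has $E\operatorname{Reg}_T(\mathbf r)\ge cd^{-2}\Psi$ in some finite system, against some mixed rule $\mathbf r$ of span at most $B$.*

*For fixed $H$, the minimax regret over all finite systems is therefore $\Theta(\min\{T,(BT)^{(H+1)/(H+3)}\})$.*

*Proof.* Part (b) follows from Proposition 2(a). For (a), put $\nu=(BT)^{2/(d+4)}$, so that $BT/\nu=\nu^{1+d/2}=(BT)^\gamma$. The regret never exceeds $T$. If $\nu<6400d$, then $T\le BT\le6400d(BT)^\gamma$, and any block length will do.

Otherwise take $n=\lfloor\nu/(6400d)\rfloor\ge\nu/(12800d)$. The first term of (8) is at most $Cd\,BT/\nu$, and the second is at most $\nu^{1+d/2}$. □

**Corollary 1.** *Consider the systems in which every mixed rule has span at most a known $B\ge1$. The minimax expected loss $\sup_{\mathbf r}Q(\mathbf r)-EQ(\hat{\mathbf r})$ after $T$ intervals lies between $cd^{-2}\Psi/T$ and $Cd\,\Psi/T$. For fixed $H$ and all $\varepsilon$ below a constant depending only on $H$, the number of intervals needed for loss $\varepsilon$ is $\Theta(B^{(H+1)/2}\varepsilon^{-(H+3)/2})$.*

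*Proof.* The lower bound is Proposition 2(b). The upper bound is trivial if $\nu<6400d$ or $\Psi=T$. Otherwise the block length above satisfies $n\le\nu\le T$, and the $k=\lfloor T/n\rfloor$ complete blocks have total length $nk\ge T/2$.

Return the mixed rule of a uniformly chosen complete block. By (2), $E\sum_{t\le nk}u_t\le nk\,EQ(\hat{\mathbf r})+kB$. Hence, for every $\mathbf r$,
$$Q(\mathbf r)-EQ(\hat{\mathbf r})\le\frac{E\operatorname{Reg}_{nk}(\mathbf r)}{nk}+\frac Bn\le\frac{Cd\,\Psi}T.$$
Solving $\Psi/T=\varepsilon$ for $T$ gives the last statement. □

## 5. Extensions of the Cell-Based Framework

*5.1. Convergence without Prior Knowledge.* CILA uses $B$ and $T$ only to choose $n$. To remove this dependence, divide time into epochs of lengths $2^i$, $i\ge1$. In epoch $i$, run a fresh copy of CILA with $n_i=\lceil2^{(1-\gamma)i}\rceil$. The system itself is not reset. At the end of the epoch, recommend the mixed rule $\hat{\mathbf r}_i$ used in a uniformly chosen interval of that epoch.

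**Corollary 2.** *This learner has the following properties.*

*(a) For each regular $\mathbf r$, almost surely $\operatorname{Reg}_T(\mathbf r)\le T^\gamma\log^2T$ for all large $T$.*

*(b) If each pure rule has one recurrent class, then $Q$ attains a maximum $Q^*$ over the mixed rules. Almost surely $Q(\hat{\mathbf r}_i)\to Q^*$, and the distance from $\hat{\mathbf r}_i$ to the set of maximizers tends to zero.*

*Proof.* (a) Let $A_i\ge0$ be the largest regret over an initial part of epoch $i$. By (8), $EA_i\le C_d(B(\mathbf r)+1)2^{\gamma i}$. The series $\sum_iA_i/(i^22^{\gamma i})$ has finite mean, so $A_i=o(i^22^{\gamma i})$ almost surely. Sum over the epochs begun by time $T$.

(b) The transition graph of a mixed rule contains that of a pure rule. It therefore has a state reachable from all states, and one recurrent class. With $b$ set to zero at a fixed state, (1) is then a nonsingular linear system whose coefficients are continuous in $\mathbf r$. Hence $Q$ is continuous, and the spans have a finite upper bound $\bar B$.

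Take $\mathbf r$ to be a maximizer and apply (2) to each block of epoch $i$. This gives
$$E[Q^*-Q(\hat{\mathbf r}_i)]\le2^{-i}\big(EA_i+\bar B\lceil2^i/n_i\rceil\big)=O(2^{-(1-\gamma)i}).$$
The losses are nonnegative and have summable means, so they tend to zero almost surely. The last assertion follows from continuity and compactness. □

*5.2. Decomposed and Evolved Rules.* Section 5 of [1] considers two further classes of rules.

In a *decomposed* mixed rule, each of $J$ sites draws independently from its own $H_j\ge2$ local rules. The system applies the resulting tuple of local algorithms. For this class, put $d=\sum_j(H_j-1)$.

An *evolved* rule uses a separate distribution over algorithms in each quantized state. We allow the quantized state to be any function of the underlying finite Markov state, so it need not be Markov itself. If quantized state $j$ permits $H_j$ algorithms, again put $d=\sum_j(H_j-1)$, and assume $d\ge1$.

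In both classes, a pure rule means one deterministic choice for each $j$, and $\gamma$ and $\Psi$ are defined from the new $d$.

**Proposition 3.** *Proposition 1, Theorem 1(a), and Corollary 2 hold for decomposed rules and for evolved rules. Proposition 2 holds for decomposed rules, whose minimax regret is therefore $\Theta(\min\{T,(BT)^{(d+2)/(d+4)}\})$ for fixed $d$.*

*Proof.* Represent the $j$th distribution by $H_j-1$ coins. The upper bounds used only that the law of $(u_t,s_{t+1})$ is determined by $s_t$ and the $d$ coins of interval $t$. This remains true.

For the lower bound, let the $d$ counts record the uses of the first $H_j-1$ local rules at each site $j$. Each prescribed probability is at most $1/d$, so the probabilities at each site sum to at most one. Each count is still binomial. The proof used no independence between counts, so it applies unchanged. □

For decomposed rules, [1] discusses convergence to a Nash equilibrium, which may be suboptimal. Under the hypothesis of Corollary 2(b), Proposition 3 gives the global optimum. It requires a coordinator that sees the overall utility, sends $d$ probabilities per block, and receives $d$ counts. No states or analytics are exchanged.

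Evolved rules are memoryless stochastic policies in a partially observed MDP. For these, [19] obtains $\widetilde O(\sqrt T)$ regret under ergodicity and rank conditions. Our bound is slower but needs neither condition.

## 6. Conclusions

The optimal rule of an algorithmic Markov system can be mixed, and it can be learned at a rate that does not depend on the number of states. For a fixed number of rules and a known span bound on the benchmark, we determined the minimax regret up to a constant factor. The same learner yields almost sure convergence when the pure rules are unichain, and it applies to decomposed and evolved rules.

Two questions remain open here. Our bounds differ by a factor of order $H^3$, so the exact dependence on $H$ is not settled. Also, our lower bound uses polynomially many states in $BT$, and we do not know the exact rate when $M$ is limited to an intermediate size.

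## Appendix

## Proof of Lemma 3

Number the blocks played in $\Gamma^\circ$ by $k=0,1,\dots$. Let $\mathcal F_k$ be the entire history just before the grid point of block $k$ is drawn, including the current state $\sigma_k$. Write $E_k=E[\,\cdot\mid\mathcal F_k]$. Let $p_k$ be the distribution used in block $k$, let $x_k=x(p_k)$, and let $W_k$ be the polynomial (5). For $k\ge1$, put $G_k=(Y_k-Y_{k-1})W_k$.

Lemmas 1 and 2 hold from every state. They therefore hold conditionally on $\mathcal F_k$, whatever the other cells have done to the system.

*A pathwise inequality.* Put $x^\circ=\Phi(z^\circ)$. For $k\ge1$, the point $x_{k+1}$ is the projection of $x_k+G_k$ onto the convex hull of $\Phi(Z)$, which contains $x^\circ$. Thus
$$\|x_{k+1}-x^\circ\|^2\le\|x_k-x^\circ\|^2-2\langle G_k,x^\circ-x_k\rangle+\|G_k\|^2.$$
Summing as in [12], and using $\|x_1-x^\circ\|^2\le4(4/3)^d$, we get
$$\sum_{k=1}^m\langle G_k,x^\circ-x_k\rangle\le2(4/3)^d+\frac12\sum_{k=1}^m\|G_k\|^2.\tag{A.1}$$

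For $k\ge1$, define
$$X_k=g-Y_k-\langle G_k,x^\circ-x_k\rangle.$$
Lemma 1 gives $E_k\langle G_k,\Phi(z)\rangle=V(\sigma_k,z)-Y_{k-1}$ for every $z\in Z$. Averaging over $p_k$ gives $E_k\langle G_k,x_k\rangle=E_kY_k-Y_{k-1}$. By Lemma 2(a),
$$E_kX_k=g-V(\sigma_k,z^\circ)\le3v.$$

Let $D_m=\sum_{k=1}^m(X_k-E_kX_k)$. By (A.1), the bound $g-Y_0\le1$, and the choice of $L$,
$$\sum_{k=0}^m(g-Y_k)-L\le3vm+(D_m-1)+\frac12\sum_{k=1}^m\|G_k\|^2.$$
The term $m=0$ in (7) vanishes, so
$$\Delta\le3v+\sup_{m\ge1}\frac{(D_m-1)_+}{m}+\sup_{m\ge1}\frac1{2m}\sum_{k=1}^m\|G_k\|^2.\tag{A.2}$$
We show that each supremum has expectation at most $Cv$.

*The martingale term.* We have
$$|X_k|\le|g-Y_k|+|Y_k-Y_{k-1}|\Big(W_k(z^\circ)+\sum_zp_k(z)W_k(z)\Big).$$
By Lemma 1 and conditional Jensen's inequality, the factor in parentheses has $L^8$ norm at most $C$. By Lemma 2(b), both $g-Y_k$ and $Y_k-Y_{k-1}$ have $L^8$ norm at most $C\sqrt v$. Hölder's inequality gives $\|X_k\|_4\le C\sqrt v$. Then (3) gives
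$$\Big\|\max_{m\le N}|D_m|\Big\|_4\le C\sqrt{Nv}.$$
Split the range of $m$ into the sets $2^{i-1}<m\le2^i$, $i\ge0$, and use $(y-1)_+\le\min\{|y|,y^4\}$. This yields
$$E\sup_{m\ge1}\frac{(D_m-1)_+}m\le C\sum_{i\ge0}2^{-i}\min\{(2^iv)^{1/2},(2^iv)^2\}=Cv\sum_{i\ge0}\min\{(2^iv)^{-1/2},2^iv\}\le Cv.$$
The last sum is bounded because its terms decay geometrically on both sides of $2^iv=1$.

*The gradient term.* For $k\ge0$, put $U_k=v^{-2}(Y_k-g)^4+\|W_k\|^4$. Lemmas 1 and 2(b) give $E_kU_k^2\le C$. By the arithmetic-geometric mean inequality,
$$\|G_k\|^2\le\frac{(Y_k-Y_{k-1})^4}{2v}+\frac v2\|W_k\|^4\le4v(U_k+U_{k-1}).$$
The last term of (A.2) is therefore at most $4v\sup_{m\ge1}m^{-1}\sum_{k=0}^mU_k$.

Write $U_k=E_kU_k+(U_k-E_kU_k)$. The first part is at most $C$. For the second, use (3) with $p=2$ and the same splitting of $m$. We obtain
$$E\sup_{m\ge1}\frac1m\sum_{k=0}^mU_k\le C+C\sum_{i\ge0}2^{-i}\sqrt{2^i+1}\le C.$$
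Substituting both estimates into (A.2) gives $E\Delta\le Cv$. □
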